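\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{alg}{Algorithm}
\newenvironment{myproof}{\par\noindent{\it Proof:}}{\hfill$\Box$\par\medskip}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathcal H}
\newcommand{\NR}[1]{\mathbf{NR}_{#1}}
\newcommand{\seq}[1]{(#1_n)_{n\ge 0}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ps}[1]{\langle #1\rangle}
\newcommand{\defeq}{\stackrel{\mbox{\tiny def}}{=}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{A note on resonant sampling times in projection methods for
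nonexpansive semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask at which times $t_n$ a finite set of nonexpansive semigroups may be
evaluated in the $N$ level CQ and shrinking projection algorithms of
\cite{Chancelier}. Suppose that $N\ge2$ and that some iterated difference of
$(t_n)$ tends to zero, or has its absolute value between two positive constants.
We show that both algorithms converge to the nearest common fixed point, for all
data, if and only if $\sum_n\sin^4(\lambda t_n)=\infty$ for every $\lambda>0$.
For $N=1$ the same condition with exponent $2$ is sufficient. Neither exponent
can be lowered for either algorithm. The times may be unbounded: $t_n=\sqrt n$
and $t_n=n+\sqrt2$ always work. The main tool is a uniform bound on the density
of the approximate periods of a nonexpansive semigroup.
\end{abstract}

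\section{Introduction}

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\HH$.
A \emph{nonexpansive semigroup} on $C$ is a family $S=\{S(t):t\ge0\}$ of self
mappings of $C$ such that $S(0)=Id$, $S(s+t)=S(s)S(t)$, each orbit
$t\mapsto S(t)x$ is continuous, and
\[
 \norm{S(t)x-S(t)y}\le\norm{x-y}\qquad(x,y\in C,\ t\ge0).
\]
We write $\Fix(S)$ for the closed convex set of points fixed by all the $S(t)$.

The point of $\Fix(S)$ nearest to a given $x_0$ can be approximated by the CQ
algorithm \cite{Haugazeau,SS,BC,NT} or by the shrinking projection method
\cite{TTK}. In \cite{NT,TTK}, step $n$ uses the mean of the semigroup over a long
time interval. Saejung \cite{Saejung} showed that a single value $S(t_n)$ is
enough, provided that
\begin{equation}\label{H2}
 \liminf_n t_n=0,\qquad \limsup_n t_n>0,\qquad \lim_n\,(t_{n+1}-t_n)=0 .
\end{equation}
Under the same hypothesis, Chancelier \cite[Theorem 11]{Chancelier} treats $N$
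semigroups, which need not commute, by an $N$ level iteration. See also
\cite{WK} for two semigroups. Some hypothesis is needed, since an orbit of period
one looks stationary at integer times. But which sequences of times actually
work?

The closest results that we know concern a different scheme, Browder's implicit
iteration for one semigroup. For that scheme Suzuki \cite{Suzuki03,Suzuki07} gave
sufficient conditions, and Akiyama and Suzuki \cite{AS} gave necessary and
sufficient ones. The times are bounded in these papers. Times tending to infinity
have been used for uniformly asymptotically regular semigroups \cite{LS}, an
assumption which rules out nonconstant periodic orbits.

In Section \ref{sec:alg} we recall the algorithms and state our answer, Theorem
\ref{main}. It applies to a class of sequences which contains those with
$t_{n+1}-t_n\to0$, all powers of $n$, all polynomials, and all increasing
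sequences with gaps between two positive constants. In this class, and for
$N\ge2$, the conclusion of \cite[Theorem 11]{Chancelier} holds exactly when
$\seq t$ is not an $\ell^4$ perturbation of a sequence of multiples of one number.
Failure, when it occurs, is already seen on rotations of the plane. The number of
levels matters: $t_n=(n+1)^{-1/3}$ always works for $N=1$ and can fail for $N=2$.
Outside the class, there are times which always work for the shrinking projection
method but not for the CQ algorithm.

Section \ref{sec:times} derives Theorem \ref{main} from Theorem \ref{periods}, a
statement about semigroups which does not involve the algorithms. On a bounded
closed convex set without fixed points, the approximate periods lie close to a
set having boundedly many points in each unit interval. Section \ref{sec:proof}
contains its proof.

\section{The $N$ level algorithms and the nonresonance condition}
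\label{sec:alg}

We keep the notation of \cite{Chancelier}. For $x,y\in\HH$ let
\[
 H(x,y)\defeq\{z\in\HH:\ps{z-y,x-y}\le0\},
\]
and let $P_E$ be the metric projection onto a closed convex set $E$. We are given
times $t_n\ge0$ and nonexpansive semigroups $T^{(1)},\dots,T^{(N)}$ on $C$ with
$F\defeq\bigcap_j\Fix(T^{(j)})\ne\emptyset$. Put $\Gamma_n^{(N+1)}\defeq Id$ and
\[
 \Gamma^{(j)}_nx\defeq\alpha^{(j)}_nx+(1-\alpha^{(j)}_n)\,T^{(j)}(t_n)\Gamma^{(j+1)}_nx,
 \qquad R_n\defeq\Gamma_n^{(1)},\qquad T_n\defeq(R_n+Id)/2 .
\]
The parameters are subject to the following hypothesis.

\medskip\noindent
$\mathbf H_\alpha$: There are $0<a<b<1$ such that, for all $n$,
$\alpha_n^{(1)}\in[0,b)$ and $\alpha_n^{(j)}\in(a,b)$ for $2\le j\le N$.

\begin{alg}[CQ algorithm]\label{cq}
Starting from $x_0\in C$, let
\[
 x_{n+1}=P_{C\cap H(x_0,x_n)\cap H(x_n,T_nx_n)}\,x_0 .
\]
\end{alg}

\begin{alg}[shrinking projection method]\label{sp}
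Starting from $x_0\in C$ and $C_0=C$, let
\[
 C_{n+1}=C_n\cap H(x_n,T_nx_n),\qquad x_{n+1}=P_{C_{n+1}}x_0 .
\]
\end{alg}

\begin{defn}
Fix $N\ge1$. The sequence $\seq t$ is \emph{admissible} for an algorithm if that
algorithm converges strongly to $P_Fx_0$ for all $\HH$, $C$ and $x_0$, all
semigroups with $F\ne\emptyset$, and all parameters satisfying $\mathbf H_\alpha$.
\end{defn}

Let $\Delta t_n\defeq t_{n+1}-t_n$, and let $\Delta^k$ be the $k$-th iterate of
$\Delta$, with $\Delta^0t_n=t_n$.

\begin{defn}
The sequence $\seq t$ is \emph{regular} if, for some $k\ge0$,
\[
 \lim_n\Delta^kt_n=0\qquad\mbox{or}\qquad
 0<\liminf_n|\Delta^kt_n|\le\limsup_n|\Delta^kt_n|<\infty .
\]
\end{defn}

For $q>0$ we consider the nonresonance condition
\[
 \NR q:\qquad \sum_{n\ge0}|\sin(\lambda t_n)|^q=\infty\quad\mbox{for every }\lambda>0 .
\]
It becomes weaker as $q$ decreases. It fails exactly when
$(\dist(t_n,\tau\Z))_{n\ge0}\in\ell^q$ for some $\tau>0$.

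\begin{thm}\label{main}
Let $p\defeq2$ if $N=1$, and $p\defeq4$ if $N\ge2$.
\begin{itemize}
\item[$(a)$] A regular sequence satisfying $\NR p$ is admissible for both
algorithms. For Algorithm \ref{sp}, regularity can be replaced by the boundedness
of $(\Delta^kt_n)_{n\ge0}$ for some $k$.
\item[$(b)$] If $N\ge2$, every sequence which is admissible for Algorithm
\ref{cq} satisfies $\NR4$.
\item[$(c)$] There is a sequence decreasing to $0$ which satisfies $\NR q$ for all
$q<p$ and is admissible for neither algorithm.
\item[$(d)$] If $N\ge2$, there is a sequence satisfying $\NR4$ which is admissible
for Algorithm \ref{sp} but not for Algorithm \ref{cq}.
\end{itemize}
In particular, when $N\ge2$, a regular sequence is admissible for both algorithms
if and only if it satisfies $\NR4$.
\end{thm}

\begin{myproof}
The four assertions are proved in Sections \ref{sec:a}, \ref{sec:b}, \ref{sec:c}
and \ref{sec:d} respectively.
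\end{myproof}

Assertion $(a)$ rests on the following result.

\begin{thm}\label{periods}
Let $S$ be a nonexpansive semigroup on $C$ with $\Fix(S)\ne\emptyset$, and let
$K\subset C$ be a nonempty bounded closed convex set disjoint from $\Fix(S)$.
Then there are an integer $M$ and a set $Z\subset[0,\infty)$, having at most $M$
points in every interval of length one, such that
\[
 \dist(t,Z)\le M\,\norm{z-S(t)z}\qquad\mbox{for all }z\in K\mbox{ and }t\ge0 .
\]
\end{thm}

\begin{myproof}
See Section \ref{sec:proof}.
\end{myproof}

\begin{rem}
For $t$ in a bounded interval, such an estimate can be obtained by Suzuki's
method \cite{Suzuki03,Suzuki07}, in which one passes to a subsequence of times
converging to a finite limit. What is new in Theorem \ref{periods} is that the
same $M$ works on the whole half line.
\end{rem}

\begin{cor}
Let $N\ge2$ and suppose that $\Delta^kt_n\to0$ for some $k$. Then $\seq t$ is
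admissible for both algorithms if and only if it is not of the form
\[
 t_n=\tau P(n)+\varepsilon_n,\qquad \tau>0,\quad P\in\Z[X],\quad
 \textstyle\sum_n\varepsilon_n^4<\infty .
\]
For $t_n=(n+1)^\theta$ this means $\theta\ge-1/4$ and
$\theta\notin\{0,1,2,\dots\}$. For $t_n=n+c$ with $c\ge0$ it means that $c$ is
irrational.
\end{cor}

\begin{myproof}
A sequence of this form violates $\NR4$. Conversely, if $\NR4$ fails, then
$t_n=\tau j_n+\varepsilon_n$ with $j_n\in\Z$ and $(\varepsilon_n)\in\ell^4$. The
integers $\Delta^kj_n$ tend to $0$, so they eventually vanish. Hence $j_n$ is
eventually a polynomial in $n$ with rational coefficients, and we absorb the
denominators into $\tau$. The examples follow at once.
\end{myproof}

\begin{rem}
A sequence satisfying \eqref{H2} is regular and has a whole interval of cluster
values, so $\sin(\lambda t_n)$ never tends to $0$. Theorem \ref{main} $(a)$
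therefore contains \cite[Theorems 2.1 and 2.2]{Saejung} and the case
$\mathbf H_2$ of \cite[Theorem 11]{Chancelier}.
\end{rem}

\begin{rem}
The approach of \cite{Chancelier} is to check that $\seq T$ is coherent in the
sense of \cite{BC}. This means that all weak cluster points of a bounded sequence
$\seq z$ lie in $\bigcap_n\Fix(T_n)$ as soon as $\sum\norm{z_{n+1}-z_n}^2$ and
$\sum\norm{z_n-T_nz_n}^2$ are finite. We cannot follow this route because,
contrary to \cite[Proposition 17]{Chancelier}, coherence fails already under
\eqref{H2}. Take $N=1$ and $T^{(1)}(t)x=e^{-t}x$ on $\R$. By \eqref{H2} there are
disjoint blocks $W_k$ of $2^{k+1}+1$ consecutive indices on which
$t_n\le2^{-k}$. Let $z_n$ go linearly from $0$ to $1$ and back to $0$ on each
$W_k$, and vanish elsewhere. Both series converge, and yet $1$ is a cluster point.
By the previous remark, the convergence statement of \cite{Chancelier} is
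nevertheless correct.
\end{rem}

\begin{rem}
For $N=1$, and for Algorithm \ref{sp} taken alone, assertion $(c)$ shows that the
exponent is optimal. In these two situations we do not prove that \emph{every}
sequence violating $\NR p$ is inadmissible.
\end{rem}

\section{Admissible and inadmissible sequences of times}
\label{sec:times}

We first collect the lemmata on which the four assertions rely. For an orbit of
either algorithm we write
\[
 r_n\defeq\norm{x_n-x_0},\qquad d\defeq\norm{P_Fx_0-x_0},\qquad
 v_n\defeq T_nx_n-x_n .
\]
Parts $(i)$ and $(ii)$ of the next lemma are standard \cite{BC,TTK}. Part $(iii)$
is a quantitative form of \cite[Lemma 14]{Chancelier}, in which the exponent does
not deteriorate after the second level.

\begin{lem}\label{orbit}
Both algorithms are well defined, and their orbits have the following properties.
\begin{itemize}
\item[$(i)$] $\seq r$ is nondecreasing and $\norm{x_n-P_Fx_0}^2\le d^2-r_n^2$.
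Hence $x_n\to P_Fx_0$ if and only if $r\defeq\lim_nr_n$ equals $d$.
\item[$(ii)$] $\sum_n\norm{v_n}^2\le\sum_n\norm{x_{n+1}-x_n}^2<\infty$. The orbit
of Algorithm \ref{sp} always converges strongly.
\item[$(iii)$] $\sum_n\norm{x_n-T^{(j)}(t_n)x_n}^p<\infty$ for $1\le j\le N$.
\end{itemize}
\end{lem}

\begin{myproof}
As $R_n$ is nonexpansive and fixes the points of $F$, we have
$F\subset H(x_n,T_nx_n)$. The set onto which $x_0$ is projected to obtain $x_n$ is
contained in $H(x_0,x_n)$. By induction it contains $F$, so the orbit is defined.
In both algorithms $x_{n+1}\in H(x_0,x_n)\cap H(x_n,T_nx_n)$. Now $z\in H(x,y)$
means that $\norm{z-y}^2+\norm{y-x}^2\le\norm{z-x}^2$. This gives the inequality
in $(i)$, and also
\[
 \norm{v_n}^2\le\norm{x_{n+1}-x_n}^2\le r_{n+1}^2-r_n^2 .
\]
For Algorithm \ref{sp} we have in the same way $\norm{x_m-x_n}^2\le r_m^2-r_n^2$
for all $m\ge n$. This proves $(i)$ and $(ii)$.

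$(iii)$: Fix $f\in F$ and drop the index $n$. Put
$y_j=T^{(j)}(t)\Gamma^{(j+1)}x$, $y_{N+1}=x$ and
$D_j=\norm{x-f}^2-\norm{\Gamma^{(j)}x-f}^2\ge0$. We have
$\norm{x-y_1}\le2\norm v/(1-b)$, which settles the case $N=1$. Expanding the
square of the convex combination, and using
$\norm{y_j-f}\le\norm{\Gamma^{(j+1)}x-f}$, we get
\[
 D_j\ge(1-\alpha^{(j)})D_{j+1}+\alpha^{(j)}(1-\alpha^{(j)})\norm{x-y_j}^2 .
\]
Thus, for $2\le j\le N$,
\[
 a(1-b)^j\norm{x-y_j}^2\le D_1\le4\norm{x-f}\,\norm v .
\]
So all the sequences $\norm{x-y_j}$ belong to $\ell^4$. We conclude with
\[
 \norm{x-T^{(j)}(t)x}\le\norm{x-y_j}+\norm{\Gamma^{(j+1)}x-x}
 \le\norm{x-y_j}+\norm{x-y_{j+1}} .
\]
\end{myproof}

For a nonexpansive semigroup $S$, a point $z\in C$ and $u\in\R$, put
$\delta(z,u)\defeq\norm{z-S(|u|)z}$. Then
\begin{equation}\label{subadd}
 \delta(z,u\pm u')\le\delta(z,u)+\delta(z,u'),\qquad
 |\delta(z,u)-\delta(z',u)|\le2\norm{z-z'} .
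\end{equation}
For the first inequality we may assume $u\ge u'\ge0$, and then both $S(u+u')z$ and
$S(u-u')z$ are within $\delta(z,u')$ of $S(u)z$. It follows that
\[
 G(z)\defeq\{u\in\R:\delta(z,u)=0\}
\]
is a closed subgroup of $\R$, equal to $\R$ exactly when $z\in\Fix(S)$. In
particular a point with two incommensurable periods is in $\Fix(S)$, as shown in
\cite{Suzuki04}. The next lemma is Opial's argument \cite{Opial}.

\begin{lem}\label{opial}
Let $z_n\in C$ and $u_n\ge0$. If $z_n\rightharpoonup y$, $\delta(z_n,u_n)\to0$ and
$S(u_n)y\to y'$, then $y'=y$.
\end{lem}

\begin{myproof}
We have $\norm{z_n-y'}\le\delta(z_n,u_n)+\norm{z_n-y}+\norm{S(u_n)y-y'}$, whereas
$\norm{z_n-y'}^2-\norm{z_n-y}^2\to\norm{y-y'}^2$.
\end{myproof}

\begin{lem}\label{common}
Let $S$ and $K$ be as in Theorem \ref{periods}, and let $z_n\in K$. Suppose that
there is $\tau>0$ such that $S(\tau)$ fixes every weak cluster point of $\seq z$.
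Then there is $\tau'>0$ such that
$\dist(t_n,\tau'\Z)=O(\delta(z_n,t_n))$ as $n\to\infty$.
\end{lem}

\begin{myproof}
Let $Z$ be given by Theorem \ref{periods}, let $Q$ be the number of its points in
$[0,\tau]$, and put $\tau'=\tau/Q!$. A weak cluster point $y$ lies in $K$, so
$G(y)\cap[0,\infty)\subset Z$. Since $\tau\in G(y)$, we get $G(y)=(\tau/\nu)\Z$ for
an integer $1\le\nu\le Q$. Hence $G(y)\subset\tau'\Z$.

Put $\varepsilon_n=\dist(t_n,\tau'\Z)\le\tau'/2$. If the conclusion is false, then
along a subsequence $\varepsilon_n>0$, $\delta(z_n,t_n)/\varepsilon_n\to0$ and
$z_n\rightharpoonup y$. Let $l_n=\lfloor\tau'/(2\varepsilon_n)\rfloor$. Then
\[
 \dist(l_nt_n,\tau'\Z)=l_n\varepsilon_n\in[\tau'/4,\tau'/2],\qquad
 \delta(z_n,l_nt_n)\le l_n\,\delta(z_n,t_n)\to0 .
\]
Along a further subsequence, the remainder of $l_nt_n$ modulo $\tau$ converges to
some $u\in[0,\tau]$, and $u\notin\tau'\Z$. As $y$ has period $\tau$, we have
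$S(l_nt_n)y\to S(u)y$. Lemma \ref{opial} gives $u\in G(y)$, a contradiction.
\end{myproof}

The last lemma will show that an orbit stops short of $F$.

\begin{lem}\label{stall}
Let $C=\HH$. Then $x_n-x_0$ is in the span of $v_0,\dots,v_{n-1}$. Let $e$ be a
unit vector orthogonal to $x_n-x_0$ with $\ps{v_n,e}\ne0$. For Algorithm \ref{sp},
assume also that $e$ is orthogonal to $v_0,\dots,v_{n-1}$. Then
\[
 r_{n+1}^2\le r_n^2+\norm{v_n}^4/\ps{v_n,e}^2 .
\]
\end{lem}

\begin{myproof}
Projection onto a finite intersection of half spaces moves a point within the span
of their normals. This gives the first claim by induction. For the second, the
point $x_n+\norm{v_n}^2e/\ps{v_n,e}$ belongs to all the half spaces which define
$x_{n+1}$.
\end{myproof}

Our counterexamples are built from a unitary group $U$ on a complex Hilbert space,
regarded as a real one, with $C=\HH$. When $N\ge2$ we always take
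\begin{equation}\label{data}
 T^{(1)}(t)=U(-t),\qquad T^{(2)}(t)=U(2t),\qquad \alpha_n^{(2)}=(1-\beta_n)/2,
\end{equation}
where $|\beta_n|\le1/2$, together with $T^{(j)}(t)=Id$ and $\alpha^{(j)}_n=1/2$ for
$j\ge3$. Then
\begin{equation}\label{cos}
 T^{(1)}(t_n)\Gamma_n^{(2)}=\frac{1-\beta_n}2\,U(-t_n)+\frac{1+\beta_n}2\,U(t_n).
\end{equation}
For $\beta_n=0$ the two rotations cancel to first order. This is why the exponent
doubles from $N=1$ to $N=2$.

\subsection{The nonresonant case}\label{sec:a}

Assertion $(a)$ is the contrapositive of the following proposition.

\begin{prop}
Let $\seq t$ be regular or, in the case of Algorithm \ref{sp}, let some
$(\Delta^kt_n)_{n\ge0}$ be bounded. If an orbit does not converge to $P_Fx_0$,
then $\NR p$ fails.
\end{prop}

\begin{myproof}
By Lemma \ref{orbit} we have $r<d$. On $C^N\subset\HH^N$ consider the nonexpansive
semigroup $S(t)=T^{(1)}(t)\times\dots\times T^{(N)}(t)$, and put
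\[
 K=\{(y,\dots,y):y\in C,\ \norm{y-x_0}\le r\},\qquad z_n=(x_n,\dots,x_n)\in K .
\]
The set $\Fix(S)$ is nonempty, and it misses $K$ because $r<d$. Let $M$ and $Z$ be
given by Theorem \ref{periods}. From \eqref{subadd},
\[
 \delta(z_n,\Delta^{k+1}t_n)\le\delta(z_n,\Delta^kt_n)
 +\delta(z_{n+1},\Delta^kt_{n+1})+2\norm{z_{n+1}-z_n} .
\]
Lemma \ref{orbit} and induction on $k$ then show that, for every $k\ge0$,
\begin{equation}\label{lp}
 \big(\delta(z_n,\Delta^kt_n)\big)_{n\ge0}\in\ell^p
 \qquad\mbox{and hence}\qquad
 \big(\dist(|\Delta^kt_n|,Z)\big)_{n\ge0}\in\ell^p .
\end{equation}

Suppose first that $s_n=|\Delta^kt_n|$ eventually lies between two positive
constants. Let $\zeta_n$ be a point of $Z$ nearest to $s_n$. Then
$s_n-\zeta_n\to0$, and for large $n$ the $\zeta_n$ take finitely many values, all
positive. If $z_n\rightharpoonup y$ along a subsequence on which $\zeta_n=\zeta$,
Lemma \ref{opial} gives $\zeta\in G(y)$.

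If $\zeta_{n+1}/\zeta_n$ were irrational infinitely often, we could extract a
subsequence on which $(\zeta_n,\zeta_{n+1})$ is a fixed incommensurable pair and
$z_n\rightharpoonup y\in K$. Since also $z_{n+1}\rightharpoonup y$, both numbers
would be in $G(y)$, and $y$ would be in $\Fix(S)$. This is impossible. So the
values taken by $\zeta_n$ for large $n$ have a common multiple $\tau>0$, which is a
period of every weak cluster point. By Lemma \ref{common} and \eqref{lp}, $\NR p$
fails.

Suppose next that $\Delta^kt_n\to0$, with $k$ minimal. If $k=0$, then
$t_n=\dist(t_n,Z)$ for large $n$, because $0$ is an isolated point of $Z$. Thus
$(t_n)\in\ell^p$ and $\NR p$ fails. If $k\ge1$, put $s_n=|\Delta^{k-1}t_n|$, so that
$s_{n+1}-s_n\to0$ and $\dist(s_n,Z)\to0$. Every unit interval contains a point at
distance at least $1/(2M+2)$ from $Z$. From some index on, $s_n$ crosses none of
these points, so it is bounded. Its cluster values form an interval contained in
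$Z$, so it converges. The limit is positive by the minimality of $k$, and we are
back in the first case.

There remains Algorithm \ref{sp} when $\Delta^kt_n$ is bounded and does not tend to
$0$. Then $|\Delta^kt_n|$ has a cluster value $\tau>0$. The sequence $\seq z$
converges strongly, and $S(\tau)$ fixes its limit by \eqref{lp}. Lemma \ref{common}
applies again.
\end{myproof}

\subsection{The resonant case}\label{sec:b}

\begin{prop}
Let $N\ge2$ and $\sum_n\sin^4(\lambda t_n)<\infty$ for some $\lambda>0$. Take
$\HH=\CC$, $x_0=1$ and $U(t)=e^{2i\lambda t}$ in \eqref{data}. For suitable
parameters satisfying $\mathbf H_\alpha$, Algorithm \ref{cq} does not converge to
$P_Fx_0=0$.
\end{prop}

\begin{myproof}
Take $\alpha_n^{(1)}=1/2$ and put $\theta_n=\frac12\sin^2(\lambda t_n)$. By
\eqref{cos}, $T_n$ is multiplication by
\[
 1-\theta_n+\tfrac i4\beta_n\sin(2\lambda t_n).
\]
Choose $n_0$ such that $|\tan(\lambda t_n)|\le1/2$ for $n\ge n_0$. For $n<n_0$ take
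$\beta_n=0$. During these steps $x_{n+1}=(1-\theta_n)x_n\in(0,1]$, so that
$r_{n_0}<1=d$.

For $n\ge n_0$, the two choices $\beta_n=\pm\tan(\lambda t_n)$ give
$v_n=\theta_n(-1\pm i)x_n$. These two vectors are orthogonal and have the same
length. Let $e$ be a unit vector of the plane orthogonal to $x_n-x_0$, and choose
the sign so that $\ps{v_n,e}^2\ge|v_n|^2/2$. Lemma \ref{stall} and Lemma
\ref{orbit} $(i)$ give
\[
 r_{n+1}^2-r_n^2\le2|v_n|^2=\sin^4(\lambda t_n)\,|x_n|^2
 \le\sin^4(\lambda t_n)\,(1-r_n^2).
\]
This also holds when $v_n=0$, as then $x_{n+1}=x_n$. Therefore
\[
 1-r^2\ge(1-r_{n_0}^2)\prod_{n\ge n_0}\big(1-\sin^4(\lambda t_n)\big)>0 .
\]
\end{myproof}

\subsection{Optimality of the exponents}\label{sec:c}

\begin{prop}
For each $N\ge1$ there are times $t_n$ decreasing to $0$, with
$\sum_nt_n^q=\infty$ for all $q<p$, such that neither algorithm converges to
$P_Fx_0$ for some unitary groups, some $x_0$ and some constant parameters.
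\end{prop}

\begin{myproof}
Let $\HH$ be the complex $\ell^2$ space with coordinates indexed by $k\ge-1$, and
let $U(t)=\diag(e^{i\omega_kt})$, where $\omega_{-1}=1$ and the other $\omega_k>0$
are chosen below. Take $\alpha_n^{(1)}=0$. If $N=1$ let $T^{(1)}=U$, and if $N\ge2$
use \eqref{data} with $\beta_n=0$. Then $F=\{0\}$ and
$R_n=\diag(\varphi(\omega_kt_n))$, with $\varphi(s)=e^{is}$ in the first case and
$\varphi(s)=\cos s$ in the second. In both cases $|1-\varphi(s)|\le|s|^{p/2}$.

We define $t_n$ and $\omega_n$ on consecutive blocks $B_1,B_2,\dots$ of indices
$n\ge0$. Let $\Omega_j$ be the largest frequency chosen before $B_j$, including
$\omega_{-1}$. Choose $\tau_j\in(0,1)$ smaller than all earlier times and such that
$8\,\Omega_j^p\,\tau_j^{1/j}\le2^{-j-3}$. The block $B_j$ has
$\lceil\tau_j^{1/j-p}\rceil$ elements. Its times are decreasing rational numbers in
$(\tau_j/2,\tau_j)$ with prime denominators, no prime being used twice in the whole
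sequence. If $q\le p-1/j$, this block contributes at least $2^{-q}$ to
$\sum t_n^q$. So the series diverges for all $q<p$.

For $k\in B_j$, let $\Pi$ be the product of the denominators of the $t_n$ with
$n\in B_1\cup\dots\cup B_j$ and $n\ne k$. Since $\Pi t_k$ is not an integer, there
is a positive integer multiple $\omega_k$ of $2\pi\Pi$ with
$\cos(\omega_kt_k)\le0$. Finally put $\rho_n=2(\Omega_jt_n)^{p/2}$ for $n\in B_j$,
and $x_0=(1,\rho_0,\rho_1,\dots)$. The choice of $\tau_j$ gives
$\sum_n\rho_n^2\le1/8$, so $1\le d\le2$.

Let $n\in B_j$. We have $\varphi(\omega_kt_n)=1$ for all $k\ne n$ in
$B_j\cup B_{j+1}\cup\cdots$. In particular $v_n$ vanishes in all coordinates
$k>n$. Hence $v_0,\dots,v_{n-1}$ and $x_n-x_0$ vanish in coordinate $n$. Let $w_n$
be the component of $v_n$ in that coordinate. Since $\norm{x_n}\le d\le2$,
\[
 \rho_n/2\le\norm{w_n}\le\rho_n,\qquad
 \norm{v_n-w_n}\le\tfrac12(\Omega_jt_n)^{p/2}\norm{x_n}\le\rho_n/2 .
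\]
Thus $\norm{v_n}^2\le2\norm{w_n}^2$. Lemma \ref{stall} with $e=w_n/\norm{w_n}$ gives
$r_{n+1}^2\le r_n^2+4\rho_n^2$ for either algorithm. So $r^2\le1/2<d^2$.
\end{myproof}

\subsection{Times which separate the two algorithms}\label{sec:d}

\begin{prop}
A sequence which takes each of the values $1$ and $\sqrt2$ infinitely often
satisfies $\NR4$ and is admissible for Algorithm \ref{sp}. If $N\ge2$, some such
sequence is not admissible for Algorithm \ref{cq}.
\end{prop}

\begin{myproof}
For $\lambda>0$, $\sin\lambda$ and $\sin(\sqrt2\lambda)$ do not both vanish, whence
$\NR4$. By Lemma \ref{orbit}, Algorithm \ref{sp} converges to a point fixed by all
the $T^{(j)}(1)$ and $T^{(j)}(\sqrt2)$. This point is in $F$, so $r=d$.

For Algorithm \ref{cq}, use \eqref{data} on $\CC^2$ with
$U(t)=\diag(e^{2\pi it},e^{\sqrt2\pi it})$, $\beta_n=0$, $\alpha_n^{(1)}=0$ and
$x_0=(1,1)$. Then $d^2=2$, the orbit stays in $\R^2$, and
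\[
 T_n=\diag\big(\cos^2(\pi t_n),\ \cos^2(\pi t_n/\sqrt2)\big).
\]
Positive multiples of $\sqrt2$ give $T_n=\diag(c,1)$, and positive integers give
$T_n=\diag(1,c)$. In both cases $c$ runs over a dense subset of $(0,1)$. One step of
each kind leads to $x_2=(c_0,c_1)$, and we choose $c_0,c_1$ so that $x_2$ lies in
\[
 D=\{(\xi,\zeta)\in(0,1)^2:(1-\xi)^2+(1-\zeta)^2\ge3/2\}.
\]
Note that $r_2^2<2$, and that $\xi,\zeta<1-1/\sqrt2$ on $D$.

Let $x_n=(\xi,\zeta)\in D$, $T_n=\diag(c,1)$ and $h=(1-c)\xi$. The boundaries of the
two half planes meet at $(c\xi,\zeta')$, where
$\zeta'=\zeta+h(1-\xi)/(1-\zeta)\in(\zeta,1)$. The vector $x_0-(c\xi,\zeta')$ is a
positive combination of the outer normals $(1-\xi,1-\zeta)$ and $(1,0)$. Hence
\[
 x_{n+1}=(c\xi,\zeta')\in D,\qquad r_{n+1}^2-r_n^2\le3h^2 .
\]
If this step is repeated any number of times, $r_n^2$ increases in total by at most
$3(1-c)^2\xi^2/(1-c^2)\le1-c$. We can therefore make the first coordinate
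arbitrarily small, and then use the time $\sqrt2$ once, with an arbitrarily small
total increase of $r_n^2$. The same holds for the second coordinate and the time
$1$. We alternate these two phases forever, keeping the sum of the increases below
$(2-r_2^2)/2$. Then $r<d$.
\end{myproof}

\section{Proof of Theorem \ref{periods}}
\label{sec:proof}

We first reduce the theorem to Proposition \ref{key} below. Since
$K\cap\Fix(S)=\emptyset$, there is an $m\ge2$ for which no configuration as in that
proposition exists. For $l\in\N$ let $W_l=[l/m,(l+1)/m]$, and consider the closed
intervals
\[
 \{s\in W_l:|s-t|\le m\,\delta(z,t)\},\qquad t\in W_l,\quad z\in K .
\]
If the intervals given by $(t,z)$ and $(t',z')$ are disjoint, then
$\delta(z,t)+\delta(z',t')<|t-t'|/m$. So no $m+1$ of them are pairwise disjoint.
Consequently there is a set of at most $m$ points of $W_l$ which meets them all.
For a finite subfamily, one repeatedly selects the leftmost right endpoint and
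discards the intervals containing it. The general case follows from the compactness
of $W_l^m$.

Let $Z$ be the union of these sets over $l$. Then $\dist(t,Z)\le m\,\delta(z,t)$ for
all $z\in K$ and $t\ge0$. An interval of length one meets at most $m+2$ of the
$W_l$, so the theorem holds with $M=m(m+2)$.

\begin{prop}\label{key}
Let $\Fix(S)\ne\emptyset$, and let $K\subset C$ be bounded, closed and convex.
Suppose that for every $m\ge2$ there are points $z_0,\dots,z_m\in K$ and times
$0\le s_0<\dots<s_m\le s_0+1/m$, all depending on $m$, such that the numbers
$\eta_i\defeq\delta(z_i,s_i)$ satisfy
\begin{equation}\label{sep}
 \eta_i+\eta_j\le(s_j-s_i)/m\qquad(0\le i<j\le m).
\end{equation}
Then $K\cap\Fix(S)\ne\emptyset$.
\end{prop}

\begin{myproof}
After a translation we may assume that $0\in\Fix(S)$. The orbits
$\gamma_i(u)=S(u)z_i$ are then bounded in norm by $B=\sup_{z\in K}\norm z$. Below,
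$o(1)$ denotes a quantity which tends to $0$ as $m\to\infty$, uniformly in the
indices $i,j\in\{1,\dots,m\}$ and in the time variables.

\smallskip
\emph{Step 1: the orbits keep their distance to the fixed points.}
For $i\ge1$, applying \eqref{sep} to the pair $(0,i)$ gives
$\eta_i\le\min(s_i/m,1/m^2)$. With $k=\lceil2/s_i\rceil$ we get
$\norm{\gamma_i(ks_i)-z_i}\le k\eta_i\le3/m$. The distance from an orbit to a fixed
point is nonincreasing and $ks_i\ge2$, so
\begin{equation}\label{dist}
 \norm{z_i-f}-3/m\le\norm{\gamma_i(u)-f}\le\norm{z_i-f}
 \qquad(f\in\Fix(S),\ 0\le u\le2).
\end{equation}

\emph{Step 2: comparison of two orbits.}
Let $1\le i<j\le m$ and $h=s_j-s_i$. Letting both orbits run for the time $s_j$, or
for the time $s_i$, we obtain for all $u,u'\ge0$
\begin{align*}
 \norm{\gamma_i(u+h)-\gamma_j(u')}
 &\le\norm{\gamma_i(u+s_j)-\gamma_j(u'+s_j)}+\eta_i+\eta_j\\
 &\le\norm{\gamma_i(u)-\gamma_j(u')}+h/m,\\
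 \norm{\gamma_i(u)-\gamma_j(u')}
 &\le\norm{\gamma_i(u+s_i)-\gamma_j(u'+h+s_i)}+\eta_i+\eta_j\\
 &\le\norm{\gamma_i(u)-\gamma_j(u'+h)}+h/m .
\end{align*}
The possibly large times $s_i$ and $s_j$ have now disappeared. Let $t\in[0,1]$ and
$t'=\lfloor t/h\rfloor h$. We iterate each inequality $\lfloor t/h\rfloor$ times,
with total error at most $1/m$. We then square and use \eqref{dist} with $f=0$. This
gives
\begin{align}
 \ps{\gamma_i(u+t')-\gamma_i(u),\,\gamma_j(u')}&\ge-o(1)
 &&(0\le u\le1,\ u'\ge0),\label{c1}\\
 \ps{\gamma_i(u),\,\gamma_j(u'+t')-\gamma_j(u')}&\le o(1)
 &&(u\ge0,\ 0\le u'\le1).\label{c2}
\end{align}
The time $t'$ depends on the pair $(i,j)$. To remove this dependence, put
$\sigma=m^{-1/2}$ and
\[
 g_i(t)=\frac1\sigma\int_0^\sigma\gamma_i(t+u)\,du\in C .
\]
The function $g_i$ is Lipschitz with constant $2B/\sigma$, and $|t-t'|\le1/m$. Hence
$\norm{g_i(t)-g_i(t')}=o(1)$, and likewise for $g_j$. Averaging \eqref{c1} over
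$[0,\sigma]^2$ and \eqref{c2} over $[t,t+\sigma]\times[0,\sigma]$, we get, for $i<j$
and $t\in[0,1]$,
\begin{equation}\label{c3}
 \ps{g_i(t)-g_i(0),\,g_j(0)}\ge-o(1),\qquad
 \ps{g_i(t),\,g_j(t)-g_j(0)}\le o(1).
\end{equation}

\emph{Step 3: some mean of the orbits is almost stationary.}
We use a classical splitting argument, of the kind found in James's work on
super-reflexivity \cite{James}. On continuous functions $g:[0,1]\to\HH$ consider the
Hilbertian norm
\[
 \norm g_*^2=\norm{g(0)}^2+\int_0^1\norm{g(t)}^2\,dt .
\]
For a set $I$ of indices, let $g_I$ and $z_I$ be the arithmetic means of the $g_i$
and of the $z_i$ over $I$. If $I$ and $J$ are the left and right halves of a block of
consecutive indices, then
\[
 \tfrac12\big(\norm{g_I}_*^2+\norm{g_J}_*^2\big)
 =\norm{g_{I\cup J}}_*^2+\tfrac14\norm{g_I-g_J}_*^2 .
\]
Let $L=\lfloor\log_2m\rfloor$. Start from $\{1,\dots,2^L\}$ and pass $L$ times to the
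half whose mean has the larger norm. All the squared norms are at most $2B^2$, so
one of these splittings satisfies
\[
 \norm{g_I-g_J}_*^2\le8B^2/L=o(1).
\]
Fix such $I$ and $J$ for each $m$. Average \eqref{c3} over $i\in I$ and $j\in J$,
integrate in $t$, and replace $g_J$ by $g_I$. We obtain
\[
 \int_0^1\ps{g_I(t)-g_I(0),\,g_I(0)}\,dt\ge-o(1),\qquad
 \int_0^1\ps{g_I(t)-g_I(0),\,g_I(t)}\,dt\le o(1),
\]
and, by subtraction,
\begin{equation}\label{stat}
 \int_0^1\norm{g_I(t)-g_I(0)}^2\,dt=o(1).
\end{equation}

\emph{Step 4: its weak limit is a fixed point.}
By boundedness and \eqref{stat}, there is a subsequence of the integers $m$ along
which
\[
 z_I\rightharpoonup z\in K,\qquad g_I(0)\rightharpoonup w\in C,\qquad
 g_I(t)\rightharpoonup w\quad\mbox{for almost every }t\in[0,1].
\]
Fix such a $t$. For $0\le u\le\sigma$ we have
$\norm{\gamma_i(t+u)-S(t)w}^2\le\norm{\gamma_i(u)-w}^2$. Expand both sides, use
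\eqref{dist} with $f=0$, and average over $u$ and $i\in I$. This yields
\[
 \norm{S(t)w}^2-2\ps{g_I(t),S(t)w}\le\norm w^2-2\ps{g_I(0),w}+o(1).
\]
In the limit, $\norm{S(t)w-w}^2\le0$. The closed group $G(w)$ thus contains almost
all of $[0,1]$, so $w\in\Fix(S)$.

\smallskip
\emph{Step 5: this fixed point lies in $K$.}
The orbits need not be equicontinuous, so it remains to check that the smoothing has
not changed the weak limit. For $0\le u\le\sigma$,
\[
 \norm{\gamma_i(u)-z}\le\norm{z_i-z}+\norm{S(u)z-z}=\norm{z_i-z}+o(1),
\]
while $\norm{\gamma_i(u)-w}=\norm{z_i-w}+o(1)$ by \eqref{dist} with $f=w$. The
function $\psi(y)=\norm{y-z}^2-\norm{y-w}^2$ therefore satisfies
$\psi(\gamma_i(u))\le\psi(z_i)+o(1)$. Since $\psi$ is continuous and affine, we get
$\psi(g_I(0))\le\psi(z_I)+o(1)$, and then $\psi(w)\le\psi(z)$. This reads
$\norm{w-z}^2\le-\norm{w-z}^2$. Hence $w=z\in K\cap\Fix(S)$.
\end{myproof}

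\end{document}
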